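# Hardness of Approximation at Polynomial Rank in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Burer and Monteiro restricts a semidefinite program to matrices of rank at most $r$. We ask how accurately any polynomial-time algorithm can solve the restricted problem when $r=\lfloor n^\gamma\rfloor$, for the stable set and maximum cut relaxations of an unweighted graph on $n$ vertices. Fix $\gamma,\varepsilon>0$. For stable set with $\gamma<1/4$, the restricted value cannot be approximated within a factor $n^{1-4\gamma-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, whereas a factor $O(n/r)$ is attainable. For stable set with any $\gamma<1$, reaching relative error $n^{-\varepsilon}$ is NP-hard. For maximum cut with $\gamma<1/2$, reaching relative error $r^{-1-\varepsilon}$ is NP-hard, so the known $O(1/r)$ guarantee for local optima has the best possible exponent unless $\mathrm P=\mathrm{NP}$. The last two results hold even for graphs whose relaxation has an optimal solution of rank one.

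**Key words.** Semidefinite programming – Low-rank matrices – Maximum cut – Lovász theta number – Hardness of approximation

## 1. Introduction

Our subject is the rank-constrained problem

$$\text{LRSDP}_r\qquad \max\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0,\ \operatorname{rank}(X)\le r\},$$

where all matrices are symmetric of order $n$ and $\bullet$ is the trace inner product. Dropping the rank constraint gives a semidefinite program, which we call SDP. Burer and Monteiro [6, 7] substitute $X=RR^T$ with $R\in\mathbb R^{n\times r}$ and apply local optimization. Two of their main test classes come from a simple graph $G$ with $n$ vertices and edge set $E$:

$$\mathrm{mc}_r(G)=\max\Big\{\tfrac12\sum_{ij\in E}(1-X_{ij}):\ X_{ii}=1\ \forall i,\ X\succeq0,\ \operatorname{rank}(X)\le r\Big\},\tag{1}$$

$$\vartheta_r(G)=\max\Big\{\sum_{i,j}X_{ij}:\ \operatorname{tr}X=1,\ X_{ij}=0\ \forall ij\in E,\ X\succeq0,\ \operatorname{rank}(X)\le r\Big\}.\tag{2}$$

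At $r=1$ these are the size of a maximum cut and the stability number $\alpha(G)$. We write $\mathrm{mc}(G)$ and $\vartheta(G)$ for the values without the rank constraint. A relaxation is *exact* if it has an optimal solution of rank one.

Two theorems guide the choice of $r$. The first is due to Barvinok [2] and Pataki [24].

**Theorem 1.1.** *If SDP attains its optimal value, then it has an optimal solution whose rank $r$ satisfies $r(r+1)/2\le m$.*

The second is the inequality of Mei, Misiakiewicz, Montanari and Oliveira [22], applied to the Laplacian of $G$. They also give a local method that reaches relative error $O(1/r)$ in polynomial time.

**Theorem 1.2.** *For $r\ge2$, every local maximum of (1) has value at least $(1-\frac1{r-1})\,\mathrm{mc}(G)$.*

Much is known once $r$ reaches about $\sqrt{2m}$. Burer and Monteiro [7] show that a non-global local optimum must then lie in a face of positive dimension on which the objective is constant. Such points can occur [23], but under regularity assumptions they are absent for generic costs [5], and there are polynomial guarantees for randomly perturbed instances [10]. Below this rank, Waldspurger and Waters [30] construct non-global local optima even for exact relaxations. Their examples do not rule out a better starting point, a regularizer like the determinant term of [7], or a different algorithm. We ask what accuracy such methods could achieve at small rank.

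Several hardness results bear on this question. Recognizing exactness of the maximum cut relaxation is NP-hard for unweighted graphs [4]. Rank constraints are NP-hard at fixed ranks [12], and at growing ranks through a padding argument [11] that produces no gap in the rank. Gaps for semidefinite matrix completion were obtained in [15] and by Chawin and Haviv [9], who separate a large constant rank $d$ from rank $2^{(1-o(1))d/2}$. For linear spaces of $n\times n$ matrices over finite fields, Guruswami, Ren and Tang [14] separate rank one from any constant assuming $\mathrm P\ne\mathrm{NP}$, and from $n^{c/\log\log n}$ under a stronger assumption. For (2), one has $\vartheta_2=\alpha$ [8], and grouping the rows of $R$ by sign pattern gives $\vartheta_r\le3^r\alpha$. Håstad's theorem [16] therefore extends to logarithmic ranks. We know of no published result that gives a polynomial gap in the rank for (1) or (2).

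In this paper we treat ranks $r=\lfloor n^\gamma\rfloor$. Section 2 collects facts about reflections that nearly commute. In Section 3 we use them, together with the operator amplification theorem of Jeronimo, Mittal, Roy and Wigderson [19], to associate a system of vector equations with a satisfiability problem. The system has a scalar solution if the problem is satisfiable. Otherwise it has no approximate solution in dimension $r$, although it involves only slightly more than $r$ vectors when $r$ is large.

In Section 4 we deduce that, for fixed $0<\gamma<1/2$ and $\varepsilon>0$, it is NP-hard to solve (1) to relative error $r^{-1-\varepsilon}$, even when the relaxation is exact. By Theorems 1.1 and 1.2, neither the range of $\gamma$ nor the exponent $-1$ can be substantially improved. In this sense local optimization is as accurate in the worst case as any efficient method of the same rank.

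Section 5 shows that the stable set relaxation is far harder. Relative error $n^{-\varepsilon}$ is NP-hard for every fixed $0<\gamma<1$, again for exact relaxations. For $\gamma<1/4$, a separate randomized reduction rules out approximation within a factor $n^{1-4\gamma-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus Håstad's factor $n^{1-\varepsilon}$ persists up to a rank that is a positive power of $n$. Section 6 discusses the scope of these results.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ for the nuclear norm. Lists may have repeated entries, and $\operatorname{avg}$ denotes the uniform average over a list.

## 2. Some Facts Concerning Reflections

Let $k\ge3$ and let $\mathcal C$ be a family of three-element subsets of $\{1,\dots,k\}$. We call $\mathcal C$ *satisfiable* if some $x\in\{\pm1\}^k$ has

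$$x_a+x_b+x_c=1\qquad\text{for all }\{a,b,c\}\in\mathcal C.\tag{3}$$

This is the one-in-three satisfiability problem, which is NP-complete [28]. Put

$$\eta=\frac1{13k^4},\qquad\delta=\frac{\eta^2}{4k}.$$

A *reflection* is a symmetric orthogonal matrix. The first lemma says that reflections which nearly commute and nearly satisfy (3) can be rounded to signs. The rounding is the sequential measurement argument from the theory of entangled games; see [18].

**Lemma 2.1.** *Let $U_1,\dots,U_k$ be reflections of order $r$, and let $\Psi\in\mathbb R^{r\times r}$ have $\|\Psi\|_F=1$. Suppose that the matrices*

$$U_i\Psi-\Psi U_i,\qquad(U_iU_j-U_jU_i)\Psi,\qquad(U_a+U_b+U_c-I)\Psi$$

*have Frobenius norm at most $\eta$ for all $i,j$ and all $\{a,b,c\}\in\mathcal C$. Then $\mathcal C$ is satisfiable.*

*Proof.* For $x\in\{\pm1\}^k$ let $Q_x=2^{-k}(I+x_kU_k)\cdots(I+x_1U_1)$, and let $\mathcal D_j(N)=\frac12(N+U_jNU_j)$. Summing over $x_k,x_{k-1},\dots,x_1$ in turn gives

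$$\sum_xQ_x^TQ_x=I,\qquad\sum_xx_iQ_x^TQ_x=\mathcal D_1\cdots\mathcal D_{i-1}(U_i)=:N_i.$$

In particular, $\pi(x)=\|Q_x\Psi\|_F^2$ is a probability distribution.

Fix $i$ and put $e(N)=\|(N-U_i)\Psi\|_F$. If $\|N\|\le1$, then

$$e(U_jNU_j)=\|(NU_j-U_jU_i)\Psi\|_F\le\|(N-U_i)U_j\Psi\|_F+\eta\le e(N)+3\eta.$$

The last step replaces $U_j\Psi$ by $\Psi U_j$. Hence $e(\mathcal D_j(N))\le e(N)+\frac32\eta$. Since $\mathcal D_j$ does not increase the operator norm and $e(U_i)=0$, we get $e(N_i)\le\frac32k\eta$. Therefore

$$\sum_x\|Q_x(U_i-x_iI)\Psi\|_F^2=2\langle U_i\Psi,(U_i-N_i)\Psi\rangle\le3k\eta.$$

For $\{a,b,c\}\in\mathcal C$ we have

$$(x_a+x_b+x_c-1)Q_x\Psi=Q_x(U_a+U_b+U_c-I)\Psi-\sum_{i\in\{a,b,c\}}Q_x(U_i-x_iI)\Psi,$$

so the triangle inequality gives

$$\sum_x\pi(x)(x_a+x_b+x_c-1)^2\le\big(\eta+3\sqrt{3k\eta}\big)^2\le49k\eta.$$

A violated equation has squared residual at least $4$. Each equation is thus violated with probability less than $13k\eta=k^{-3}$. There are fewer than $k^3$ equations, so some $x$ satisfies all of them. □

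Given reflections $U_1,\dots,U_k$, define their *defect* by

$$D=\sum_{i<j}(U_iU_j-U_jU_i)^T(U_iU_j-U_jU_i)+\sum_{\{a,b,c\}\in\mathcal C}(U_a+U_b+U_c-I)^2.\tag{4}$$

Let $P$ be the orthogonal projector onto the span of the eigenvectors of $D$ with eigenvalue at most $\eta^2$. With $U_0=I$, set

$$B_i=PU_iP,\qquad F_i(\Psi)=B_i\Psi B_i\qquad(i=0,\dots,k).\tag{5}$$

Each $F_i$ is a self-adjoint operator of norm at most one on $(\mathbb R^{r\times r},\|\cdot\|_F)$. Unsatisfiability gives these operators a spectral gap that does not depend on $r$.

**Proposition 2.2.** *If $\mathcal C$ is unsatisfiable, then*

$$\Big\|\frac12F_0+\frac1{2k}\sum_{i=1}^kF_i\Big\|\le1-\delta.\tag{6}$$

*Proof.* Call this operator $\Phi$. It vanishes on the orthogonal complement of the subspace $\{\Psi:\Psi=P\Psi P\}$. For $\Psi$ in this subspace with $\|\Psi\|_F=1$,

$$\langle\Psi,\Phi(\Psi)\rangle=1-\frac1{4k}\sum_{i=1}^k\|U_i\Psi-\Psi U_i\|_F^2\ge0.$$

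If this number exceeds $1-\delta$, then $\|U_i\Psi-\Psi U_i\|_F\le\eta$ for all $i$. The remaining hypotheses of Lemma 2.1 follow from $\operatorname{tr}(\Psi^TD\Psi)\le\eta^2$. So $\mathcal C$ would be satisfiable. □

The last fact recovers a reflection from approximate equalities between inner products. Its factor $\sqrt r$ is the source of the exponent $-1$ in Section 4.

**Lemma 2.3.** *Let $V\in\mathbb R^{r\times L}$, let $\Gamma=V^TV$, and let $J$ be a symmetric permutation matrix of order $L$. Some reflection $U$ satisfies*

$$\|UV-VJ\|_F^2\le\sqrt{2r}\,\|\Gamma-J\Gamma J\|_F.$$

*Proof.* The matrix $Z=VJV^T$ is symmetric. Let $U$ act as $-1$ on its negative eigenspaces and as $+1$ on their orthogonal complement. Then $\|UV-VJ\|_F^2=2\operatorname{tr}\Gamma-2\|Z\|_*$. Put $\Gamma'=J\Gamma J$. By the polar decomposition of $V$,

$$\|Z\|_*=\|\Gamma^{1/2}J\Gamma^{1/2}\|_*\ge\operatorname{tr}(\Gamma^{1/2}J\Gamma^{1/2}J)=\operatorname{tr}(\Gamma^{1/2}\Gamma'^{1/2}).$$

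Thus $\|UV-VJ\|_F^2\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2$. The Powers–Størmer inequality [25] bounds this by $\|\Gamma-\Gamma'\|_*$. Finally, $\Gamma-\Gamma'$ has rank at most $2r$. □

## 3. A Lower Bound on the Dimension

We now amplify the gap (6) using as few products of the $F_i$ as possible. The tool is the following theorem of Jeronimo, Mittal, Roy and Wigderson [19, Theorem 1.10 and Section 1.5], which extends a construction of Ta-Shma [29] from scalars to matrices.

**Theorem 3.1.** *Fix $\beta>0$. Given a finite set $S$ and $\lambda\in(0,1/2]$, one can compute deterministically, in time polynomial in $|S|/\lambda$, a list of $O(|S|\lambda^{-2-2\beta})$ sequences $(s_1,\dots,s_t)\in S^t$, with $t=O(\log(1/\lambda))$, that has the following property. If $f$ maps $S$ to square matrices of any common order, with $\max_s\|f(s)\|\le1$ and $\|\operatorname{avg}_sf(s)\|\le1/2$, then the average of $f(s_t)\cdots f(s_1)$ over the list has norm at most $\lambda$.*

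From now on $\beta>0$ is fixed. The letter $K$ denotes a quantity bounded by a polynomial in $k$ and $\log(2r)$. The polynomial depends only on $\beta$ and may change between occurrences. For a word $w=(w_1,\dots,w_\ell)$ over $\{0,\dots,k\}$, write $F_w=F_{w_\ell}\cdots F_{w_1}$, and likewise $B_w$.

**Lemma 3.2.** *In time polynomial in $k$ and $r$, one can compute a list $\mathcal W$ of at most $Kr^{1+\beta}$ words of a common length $\ell\le K$ such that*

$$\|\operatorname{avg}_{w\in\mathcal W}F_w\|\le\frac1{2\sqrt r}$$

*for all square matrices $F_0,\dots,F_k$ of a common order that have norm at most one and satisfy (6).*

*Proof.* We first reach the constant $1/2$ by the derandomized squaring of Rozenman and Vadhan [27]. A fixed even power of the Margulis–Gabber–Galil expander [17, Section 8] gives an explicit $d$-regular multigraph on any square number of vertices. Here $d$ is a constant square, and the nontrivial eigenvalues of the normalized adjacency matrix have modulus at most $0.1$. This matrix can be written as $0.9A'+0.1A''$, where $A'$ is the averaging matrix and $\|A''\|\le1$.

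Let $\mathcal W_0$ consist of $2k^2$ copies of the letter $0$ and $2k$ copies of each other letter. It has $(2k)^2$ entries. Given $\mathcal W_j$, identify its entries with the vertices of the expander. Let $\mathcal W_{j+1}$ list the concatenations of pairs of words along directed edges. Its size is again a square.

Put $a_j=\|\operatorname{avg}_{w\in\mathcal W_j}F_w\|$. The next average is the product of a block row, the normalized adjacency matrix tensored with $I$, and a block column. The row and column have blocks $F_w/\sqrt{|\mathcal W_j|}$, so both have norm at most one. Hence

$$a_{j+1}\le0.9a_j^2+0.1.$$

If $a_j\ge1/2$, then $1-a_{j+1}\ge1.35(1-a_j)$. If $a_j\le1/2$, then $a_{j+1}\le1/2$. Since $a_0\le1-\delta$, we have $a_j\le1/2$ for $j=\lceil\log_{1.35}(1/\delta)\rceil=O(\log k)$. At this stage the number of words and their length are polynomial in $k$.

Now apply Theorem 3.1, with $S$ indexing this list and $\lambda=1/(2\lceil\sqrt r\rceil)$, and concatenate the words in each sequence. □

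We call the elements of $\mathbb F_2^k$ *labels*. Let $e_1,\dots,e_k$ be the standard basis and let $e_0=0$. For $w\in\mathcal W$ and $0\le j\le\ell$, put $\sigma(w,j)=e_{w_1}+\dots+e_{w_j}$. Let $\Sigma$ be the list of all these labels. Its length is

$$M=(\ell+1)|\mathcal W|\le Kr^{1+\beta}.$$

Let $\Lambda$ be the set of labels $\sigma+e_i+e_j$ with $\sigma\in\Sigma$ and $0\le i,j\le k$, and put

$$\kappa=\Big(\frac{\eta}{36(\ell+1)k^2}\Big)^2\ge\frac1K.$$

We consider the following conditions on unit vectors $v_\sigma$, $\sigma\in\Lambda$, and reflections $U_1,\dots,U_k$:

$$\operatorname{avg}_{\sigma\in\Sigma}\|U_iv_{\sigma+e_j}-v_{\sigma+e_j+e_i}\|^2\le\kappa\qquad(1\le i\le k,\ 0\le j\le k),\tag{7}$$

$$\operatorname{avg}_{\sigma\in\Sigma}\|v_{\sigma+e_a}+v_{\sigma+e_b}+v_{\sigma+e_c}-v_\sigma\|^2\le\kappa\qquad(\{a,b,c\}\in\mathcal C).\tag{8}$$

If $x$ satisfies (3), these hold in dimension one with no error, on taking $U_i=x_i$ and $v_\sigma=x^\sigma:=\prod_{i:\sigma_i=1}x_i$.

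**Theorem 3.3.** *If $\mathcal C$ is unsatisfiable, then (7) and (8) have no solution in dimension $r$.*

*Proof.* Suppose they have one, and define $D$, $P$, $B_i$ and $F_i$ by (4) and (5).

By (7), the root mean square of $\|U_iU_jv_\sigma-v_{\sigma+e_i+e_j}\|$ over $\Sigma$ is at most $2\sqrt\kappa$. So that of $\|(U_iU_j-U_jU_i)v_\sigma\|$ is at most $4\sqrt\kappa$. By (7) and (8), the same bound holds for $\|(U_a+U_b+U_c-I)v_\sigma\|$. The sum (4) has at most $k^3$ terms, and $D\succeq\eta^2(I-P)$. Consequently

$$\operatorname{avg}_\sigma\|(I-P)v_\sigma\|^2\le16k^3\kappa/\eta^2.$$

Define

$$g(\sigma)=2\|(I-P)v_\sigma\|+\sum_{i=1}^k\|U_iv_\sigma-v_{\sigma+e_i}\|.$$

Then

$$\operatorname{avg}_\sigma g(\sigma)\le\Big(\frac{8k^{3/2}}\eta+k\Big)\sqrt\kappa\le\frac1{4(\ell+1)}.\tag{9}$$

Fix $w\in\mathcal W$ and write $y_j=v_{\sigma(w,j)}$, so that $y_0=v_0$. For $1\le j\le\ell$,

$$B_{w_j}y_{j-1}-y_j=PU_{w_j}(P-I)y_{j-1}+P(U_{w_j}y_{j-1}-y_j)+(P-I)y_j.$$

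The $B_i$ have norm at most one, so these errors accumulate at most additively:

$$\|B_wv_0-y_\ell\|\le\sum_{j=0}^\ell g(\sigma(w,j)).$$

Since $\|y_\ell\|=1$, averaging over $w$ and using (9) gives $\operatorname{avg}_w\|B_wv_0\|\ge3/4$. Hence the matrix

$$Y=\operatorname{avg}_w(B_wv_0)(B_wv_0)^T=\operatorname{avg}_wF_w(v_0v_0^T)$$

has trace at least $9/16$. On the other hand, Proposition 2.2 and Lemma 3.2 give $\|Y\|_F\le1/(2\sqrt r)$. As $Y$ has order $r$, its trace is at most $1/2$. This is a contradiction. □

In the applications we take $n=k^\nu$ and $r=\lfloor n^\gamma\rfloor$, where $\nu$ is a large constant. For any $\varepsilon'>0$, a suitable $\nu$ makes each occurrence of $K$ at most $n^{\varepsilon'}$ for all large $k$. Instances with bounded $k$ can be solved directly.

## 4. Maximum Cut Relaxations

A feasible point of (1) assigns a unit vector $u_i\in\mathbb R^r$ to each vertex. A clique $Q$ contributes $\frac14(|Q|^2-\|\sum_{i\in Q}u_i\|^2)$ to the objective. If the edges of $G$ are partitioned into cliques, the objective is therefore

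$$z-\frac14\sum_Q\Big\|\sum_{i\in Q}u_i\Big\|^2,\qquad z:=\frac14\sum_Q|Q|^2,\tag{10}$$

and $\mathrm{mc}(G)\le z$. Sums of squares of this kind also underlie the reduction in [4].

We use (10) to express linear equations. A *relation* is a signed sum of four or six unit-vector variables, with repetitions allowed. Its *residual* is the norm of this sum.

**Lemma 4.1.** *Given $N$ relations in $N'$ variables, one can construct in polynomial time a simple graph $G$ with at most $N'+12N$ vertices, one of them for each variable, and an integer $z\le21N$ with $\mathrm{mc}(G)\le z$, such that:*

*(a) if values $\pm1$ can make all residuals zero, then $G$ has a cut of size $z$;*

*(b) at any feasible point of (1) with value at least $(1-\zeta)z$, the squared residuals sum to at most $1100N\zeta$.*

*Proof.* For each relation, create a clique with one new vertex per term. If the term has sign $-$, join the new vertex to its variable by an edge. If it has sign $+$, join them by a path of length two through another new vertex. Regard these connecting edges as cliques of size two.

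The graph is simple, and the cliques partition its edges. Each relation uses at most $12$ new vertices and $13$ cliques, and contributes an integer at most $21$ to $z$.

For (a), give each clique vertex the value of its signed term and alternate signs along the paths. All clique sums in (10) then vanish.

For (b), each relation is a signed sum of its own clique sums. Its squared residual is thus at most $13$ times the sum of their squared norms. By (10), the total is at most $52\zeta z\le1092N\zeta$. □

**Theorem 4.2.** *Fix $0<\gamma<1/2$ and $\varepsilon>0$. Given a simple unweighted graph $G$ on $n$ vertices and an integer $z$, and writing $r=\lfloor n^\gamma\rfloor$, it is NP-hard to distinguish the following cases:*

*(i) $\mathrm{mc}_1(G)=\mathrm{mc}(G)=z$;*

*(ii) $\mathrm{mc}_r(G)<(1-r^{-1-\varepsilon})z$.*

*Proof.* Choose $\beta$ with $\gamma(2+2\beta)<1$. Given $\mathcal C$, take $n=k^\nu$ and construct $\Sigma$ and $\Lambda$ as in Section 3. For $1\le i\le k$, let $\Sigma_i$ be the list of labels $\sigma+e_j+se_i$, indexed by $\sigma\in\Sigma$, $0\le j\le k$ and $s\in\{0,1\}$. Its length is $L=2(k+1)M$.

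Introduce a variable $v_\sigma$ for each $\sigma\in\Lambda$. For each $i$ and each ordered pair $(\sigma,\tau)$ of entries of $\Sigma_i$, introduce two new variables $p,p'$ and the relations

$$v_\sigma+v_\tau+v_{\sigma+e_i}-v_{\tau+e_i}-p-p,\qquad v_\sigma+v_\tau-v_{\sigma+e_i}+v_{\tau+e_i}-p'-p'.\tag{11}$$

For each $\{a,b,c\}\in\mathcal C$ and each entry $\sigma$ of $\Sigma$, introduce $L^2/M$ copies of the relation

$$v_{\sigma+e_a}+v_{\sigma+e_b}+v_{\sigma+e_c}-v_\sigma.\tag{12}$$

There are $N\le k^3L^2$ relations. Lemma 4.1 gives an integer $z$ and a graph with at most $Kr^{2+2\beta}$ vertices. This is at most $n$ when $\nu$ is large. Add isolated vertices to obtain a graph $G$ with exactly $n$ vertices.

Suppose that $x$ satisfies (3), and set $v_\sigma=x^\sigma$. Then (12) vanishes. Of the two numbers $v_\sigma+v_\tau$ and $v_{\sigma+e_i}-v_{\tau+e_i}=x_i(v_\sigma-v_\tau)$, one is $0$ and the other is $\pm2$. So signs $p,p'$ can be chosen to make (11) vanish, and (i) follows from Lemma 4.1(a).

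Now suppose that (1) has a feasible point of value at least $(1-\zeta)z$, where

$$\zeta=\frac1r\Big(\frac\kappa{1100k^3}\Big)^2\ge\frac1{Kr}.$$

We show that $\mathcal C$ is satisfiable. The squared residuals sum to at most $1100k^3L^2\zeta$. The relations (12) therefore bound the average in (8) by $1100k^3\zeta\le\kappa$.

To obtain (7), write the relations (11) as $f-2p$ and $f'-2p'$. The parallelogram law gives

$$\|f\|^2+\|f'\|^2=8+4\Delta,\qquad\Delta:=v_\sigma^Tv_\tau-v_{\sigma+e_i}^Tv_{\tau+e_i}.$$

Since $\|f\|\le4$ and $\|p\|=1$, we have $|\|f\|^2-4|\le6\|f-2p\|$, and likewise for $f'$. Hence

$$\Delta^2\le\tfrac92\big(\|f-2p\|^2+\|f'-2p'\|^2\big).$$

Fix $i$. Let $V$ have the columns $v_\sigma$, $\sigma\in\Sigma_i$, and let $J$ exchange the indices with $s=0$ and $s=1$. The numbers $\Delta$ are the entries of $\Gamma-J\Gamma J$, where $\Gamma=V^TV$. Thus $\|\Gamma-J\Gamma J\|_F^2\le5000k^3L^2\zeta$. Lemma 2.3 supplies a reflection $U_i$ with

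$$\sum_{\sigma\in\Sigma_i}\|U_iv_\sigma-v_{\sigma+e_i}\|^2\le100k^{3/2}L\sqrt{r\zeta}.$$

Since $L\le3kM$, each average in (7) is at most $300k^3\sqrt{r\zeta}\le\kappa$. By Theorem 3.3, $\mathcal C$ is satisfiable.

So an unsatisfiable $\mathcal C$ gives $\mathrm{mc}_r(G)<(1-\zeta)z$. For large $\nu$ we have $\zeta\ge r^{-1-\varepsilon}$, which is (ii). □

Suppose that a polynomial-time algorithm returned a feasible point of (1) with relative error at most $r^{-1-\varepsilon}$ on every graph whose relaxation is exact. Evaluating its output would distinguish (i) from (ii). Unless $\mathrm P=\mathrm{NP}$, no initialization, regularizer or rounding of a full-rank solution can therefore improve the exponent in Theorem 1.2 at these ranks.

## 5. Maximum Stable Set Relaxations

A feasible point of (2) assigns vectors $u_j\in\mathbb R^r$ to the vertices, with $\sum_j\|u_j\|^2=1$ and with adjacent vectors orthogonal. Its value is $\|\sum_ju_j\|^2$. Call a vertex *universal* if it is adjacent to all others. Its vector is orthogonal to all the others, so adding such a vertex changes none of $\alpha$, $\vartheta_r$ and $\vartheta$.

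### 5.1. Nearly full rank

Orthogonality constraints produce reflections directly, without the loss in Lemma 2.3.

**Theorem 5.1.** *Fix $0<\gamma<1$ and $\varepsilon>0$. Given a graph $G$ on $n$ vertices and an integer $z$, and writing $r=\lfloor n^\gamma\rfloor$, it is NP-hard to distinguish the following cases:*

*(i) $\alpha(G)=\vartheta(G)=z$;*

*(ii) $\vartheta_r(G)<(1-n^{-\varepsilon})z$.*

*Proof.* Choose $\beta$ with $\gamma(1+\beta)<1$, take $n=k^\nu$, and construct $\Sigma$. We use a conflict graph as in [13]. A *test* is a set of labels together with a set of allowed functions $s$ from those labels to $\{\pm1\}$. Each entry $\sigma$ of $\Sigma$ gives the following tests.

1. For $1\le i\le k$ and $0\le j\le k$, with $\tau=\sigma+e_j$, the labels are $e_i,\tau,\tau+e_i$. We allow $s$ if $s(e_i)s(\tau)=s(\tau+e_i)$.
2. For $\{a,b,c\}\in\mathcal C$, the labels are $\sigma,\sigma+e_a,\sigma+e_b,\sigma+e_c$. We allow $s$ if $s(\sigma+e_a)+s(\sigma+e_b)+s(\sigma+e_c)=s(\sigma)$.

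Let $z\le k^3M$ be the number of tests. Create a vertex for each test and each function it allows. Join two vertices if they give opposite signs to a common label. There are at most $6z\le Kr^{1+\beta}$ vertices, which is at most $n$ for large $\nu$. We pad to $n$ vertices with universal vertices, which may be ignored below.

Consider a feasible point of any rank, and let $h$ be a unit vector parallel to $\sum_ju_j$. For a test $T$, let $g_T$ be the sum of its vectors and let $\Pi_T$ project onto their span. The vertices of a test form a clique, so $\sum_T\|g_T\|^2=1$. By Cauchy–Schwarz,

$$\Big\|\sum_ju_j\Big\|^2=\Big(\sum_Th^Tg_T\Big)^2\le\sum_T\|\Pi_Th\|^2=z-\sum_T\|h-\Pi_Th\|^2.\tag{13}$$

Thus $\vartheta(G)\le z$. If $x$ satisfies (3), the function $s(\sigma)=x^\sigma$ selects one vertex from each test. These vertices form a stable set, which proves (i).

Now suppose that a feasible point in dimension $r$ has value at least $(1-\zeta)z$, where $\zeta=\kappa/(16k^3)$. For each label $\sigma$, let $U_\sigma$ act as $-1$ on the span of the vectors whose vertices assign $-1$ to $\sigma$, and as $+1$ on its orthogonal complement. By the edge constraints, $U_\sigma u_j=s(\sigma)u_j$ whenever vertex $j$ assigns $s(\sigma)$ to $\sigma$. Set $v_\sigma=U_\sigma h$, and use $U_{e_1},\dots,U_{e_k}$ as the reflections in (7).

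To a test $T$ associate, according to its type, the matrix

$$U_{e_i}U_\tau-U_{\tau+e_i}\qquad\text{or}\qquad U_{\sigma+e_a}+U_{\sigma+e_b}+U_{\sigma+e_c}-U_\sigma.$$

This matrix has norm at most $4$ and vanishes on the range of $\Pi_T$. It therefore maps $h$ to a vector of norm at most $4\|h-\Pi_Th\|$. By (13), every average in (7) and (8) is at most $16\zeta z/M\le\kappa$. Theorem 3.3 shows that $\mathcal C$ is satisfiable.

Since $\zeta\ge1/K\ge n^{-\varepsilon}$ for large $\nu$, an unsatisfiable $\mathcal C$ gives (ii). □

### 5.2. Polynomial factors

At smaller polynomial ranks, even the order of magnitude of $\vartheta_r$ is hard to determine. We start from the following consequence of the work of Khot, Minzer and Safra [20, 21], who obtain any constant below $1-1/\sqrt2$ in place of $1/4$.

**Theorem 5.2.** *For every fixed $0<\rho<1/4$, it is NP-hard to distinguish graphs $H$ on $p$ vertices with $\alpha(H)\ge p/4$ from those with $\alpha(H)\le\rho p$.*

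An *arrangement* for $H$ assigns a subspace $V_c\subseteq\mathbb R^r$ to each vertex $c$, with adjacent vertices receiving orthogonal subspaces. A tuple $(c_1,\dots,c_t)$ of vertices *survives* if $V_{c_1}\cap\dots\cap V_{c_t}\ne\{0\}$. The next lemma shows that dimension $r$ excuses only $\log_2r$ of the $t$ coordinates.

**Lemma 5.3.** *If $\alpha(H)\le\rho p$ with $0<\rho<1$, then in every arrangement the fraction of surviving tuples is at most $2^t\rho^{\,t-\log_2r}$.*

*Proof.* Choose $c_1,\dots,c_t$ independently and uniformly. Put $W_0=\mathbb R^r$ and $W_j=W_{j-1}\cap V_{c_j}$. Call step $j$ *heavy* if $\dim W_j>\frac12\dim W_{j-1}$.

Two orthogonal subspaces of $W_{j-1}$ cannot both have more than half its dimension. So, given the past, the choices of $c_j$ that make step $j$ heavy form a stable set. The step is thus heavy with conditional probability at most $\rho$.

If $W_t\ne\{0\}$, at most $\log_2r$ steps are not heavy. A union bound over the possible sets of heavy steps completes the proof. □

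We will sample tuples at random, and the estimate must hold for all arrangements at once. Rónyai, Babai and Ganapathy [26] prove that $N$ polynomials of degree at most $d$ in $q$ variables have at most $\binom{Nd+q}{q}\le(Nd+1)^q$ zero patterns. Such counts have been used to bound the minrank of random graphs [1].

**Lemma 5.4.** *As the arrangement varies, at most $(3rp^t)^{pr^2}$ different sets of surviving tuples occur.*

*Proof.* Write $V_c=\ker Z_c$ with $Z_c\in\mathbb R^{r\times r}$. A tuple survives exactly when $\det\big(\sum_jZ_{c_j}^TZ_{c_j}\big)=0$. These are $p^t$ polynomials of degree $2r$ in $pr^2$ variables. □

**Theorem 5.5.** *Fix $\gamma\ge0$ and $\varepsilon>0$ with $4\gamma+2\varepsilon<1$, and write $r=\lfloor n^\gamma\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes the following cases for graphs $G$ on $n$ vertices:*

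*(i) $\alpha(G)\ge n^{1-2\gamma-\varepsilon}$;*

*(ii) $\vartheta_r(G)\le n^{2\gamma+\varepsilon}$.*

*Proof.* Let $H$ be an instance of Theorem 5.2 with $\rho=2^{-8/\varepsilon}$ and with $p$ large. Put

$$n=p^{\lceil2/\varepsilon\rceil},\qquad t=\lceil(\gamma+\varepsilon/4)\log_2n\rceil.$$

We form the randomized graph product of Berman and Schnitger [3]. Draw $n$ independent uniform $t$-tuples $T_1,\dots,T_n$ of vertices of $H$. Join $i\ne j$ in $G$ if the entries of $T_i$ and $T_j$ together do not form a stable set of $H$.

Suppose that $H$ has a stable set of size at least $p/4$. The indices whose tuples lie inside it form a stable set of $G$. Their number is binomial with mean at least $n4^{-t}\ge\frac14n^{1-2\gamma-\varepsilon/2}$. By Chebyshev's inequality, (i) holds with probability tending to one.

Suppose instead that $\alpha(H)\le\rho p$. We have $2^t\le n$ and $\rho^{\,t-\log_2r}\le n^{-2}$. By Lemma 5.3, every set of surviving tuples has density at most $1/n$. Put

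$$s=\lceil pr^2\log_2(3rp^t)\rceil+4.$$

A fixed set of density at most $1/n$ contains at least $s$ of the samples with probability at most $\binom nsn^{-s}\le2^{1-s}$. By Lemma 5.4, with probability at least $7/8$ fewer than $s$ samples survive in every arrangement. Assume that this event occurs.

Take a feasible point $(u_j)$ of (2). At most $r$ universal vertices have nonzero vectors, since those vectors are mutually orthogonal. Let $S$ be the set of the remaining vertices with nonzero vectors. For $j\in S$, the entries of $T_j$ form a stable set, as otherwise $j$ would be universal. Define

$$V_c=\operatorname{span}\{u_j:\ j\in S,\ c\text{ occurs in }T_j\}.$$

If adjacent vertices $c,c'$ occur in $T_i,T_j$ with $i,j\in S$, then $i\ne j$ and $ij$ is an edge of $G$. So $(V_c)$ is an arrangement. Each $T_j$ with $j\in S$ survives, because the corresponding intersection contains $u_j$. Hence $|S|<s$.

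By Cauchy–Schwarz, the value $\|\sum_ju_j\|^2$ is at most the number of nonzero vectors. Since $p\le n^{\varepsilon/2}$, we conclude that

$$\vartheta_r(G)\le s+r=O(pr^2\log^2n)\le n^{2\gamma+\varepsilon}.$$

An algorithm distinguishing (i) from (ii) would thus place an NP-hard problem in BPP. □

Because $\vartheta_r\ge\alpha$ and $\varepsilon$ is arbitrary, this rules out approximating $\vartheta_r$ within a factor $n^{1-4\gamma-\varepsilon}$, under the same assumption.

For comparison, partition the vertices into $\lceil n/r\rceil$ blocks of size at most $r$. The triangle and Cauchy–Schwarz inequalities bound $\vartheta(G)$ by the sum of the theta numbers of the blocks. Solving the SDP on each block and keeping the best solution therefore gives a feasible point of (2) within a factor $O(n/r)$ of $\vartheta(G)$.

## 6. Final Remarks

These are worst-case results about producing a feasible matrix of low rank, or estimating the value of $\text{LRSDP}_r$. The value of SDP itself can be approximated in polynomial time. The results are also consistent with recovery theorems in which a low-rank optimal solution is unique and well conditioned. They show that the existence of a rank-one optimal solution is not enough.

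For maximum cut, the exponent of the attainable error is determined for every fixed $0<\gamma<1/2$. Our proof does not remove the factor $r^{-\varepsilon}$, and it does not cover constant $r$.

For stable set we have not determined the best approximation factor. When $\gamma<1/4$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its exponent lies between $1-4\gamma$ and $1-\gamma$. For $1/4\le\gamma<1$ we have only Theorem 5.1. We also do not know whether the reduction in Theorem 5.5 can be made deterministic.
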